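\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Pt}{\widetilde{\mathbb P}}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tht}{\widetilde\theta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\avg}{avg}

\title{The Sharp Threshold of Adaptive Weights Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
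Adaptive Weights Community Detection (AWCD) decides whether two vertices share a community by counting edges between their $k$-neighborhoods. Besold and Spokoiny gave sufficient conditions for its strong consistency on the symmetric stochastic block model. We determine what any method can achieve from these neighborhoods. Let $N$ be the number of vertices, $d$ the mean degree and $s$ the signal-to-noise ratio. If $s^2\ge d\log^4N$, then for every fixed or growing radius $k$ there is a sharp threshold, located where an explicit Poisson Chernoff information equals $2\log N$. One step of a modified AWCD attains it. Below it, every procedure based on $k$-neighborhoods fails with probability tending to one, whatever its running time. If $s^2\le d$ and $k$ is fixed, the threshold is $sd^k\asymp N$ instead. With a growing radius and a second step, the method reaches the information-theoretic threshold of the logarithmic regime, including the constant. For all densities we find the least radius that permits exact recovery, up to an additive constant.
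\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Community Detection}

Community detection asks for a partition of a graph into groups of densely connected vertices. When an algorithm may use the whole graph, exact recovery of a fixed number of groups in the stochastic block model is well understood. The threshold was found in \cite{ABH,MNS16,AS,ZZ} and is attained in polynomial time \cite{AS,GMZZ}.

A different family of methods treats each pair of vertices separately and compares the two neighborhoods. Abbe and Sandon \cite{AS} count edges between spheres around two vertices in their sphere comparison algorithm, and follow it by a global clean-up. Counts of paths serve the same purpose in \cite{Mas}, and more recently in \cite{CMSW,CGV} for many communities. The exact recovery guarantees in \cite{CGV} hold up to logarithmic factors. Li, Peng and Zhu \cite{LPZ} obtain exact recovery by comparing $r$-step neighborhoods. In the notation below, their condition is $s^{r-1}\gtrsim n$ up to logarithmic factors. The AWCD algorithm \cite{AES,BS} also belongs to this family.

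These are sufficient conditions. The lower bounds for local algorithms in \cite{KMS,HWX} concern small neighborhoods that are trees. Pairwise comparison becomes useful only when the two neighborhoods are joined by many edges and contain many cycles. To our knowledge, neither a sharp threshold for a given radius nor a matching lower bound was known in this range.

\subsection{Stochastic Block Model}

\begin{defn}
In SBM$(n,K,\theta,\rho)$, a set $V$ of $N=nK$ vertices carries a uniformly random labeling $\sigma:V\to\{1,\dots,K\}$ with classes of size $n$. Given $\sigma$, edges are independent, with probability $\theta$ within a class and $\rho$ between classes. We write $\Y$ for the adjacency matrix and $W^*_{ij}=\one(\sigma_i=\sigma_j)$. An estimator $W$ is \emph{strongly consistent} if $\Pp(W=W^*)\to1$.
\end{defn}

We use the parameters
\[
p=\frac{\theta+(K-1)\rho}{K},\qquad d=Np,\qquad \mu=n(\theta-\rho),\qquad \beta=\frac\mu d,\qquad s=\frac{\mu^2}{d}.
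\]
Throughout, $K\ge2$, $C_0$ and $c_0>0$ are fixed, $n\to\infty$, and
\begin{equation}\label{standing}
\rho<\theta\le\min\{C_0\rho,\tfrac12\},\qquad s\ge c_0\log N.
\end{equation}
The first condition is the setting of \cite{BS}. The second one holds at and above the information-theoretic threshold $nI=\log N$ of \cite{ABH,AS,ZZ}. Here
$I=-2\log\big(\sqrt{\theta\rho}+\sqrt{(1-\theta)(1-\rho)}\big)$, so that $nI\asymp s$.

\begin{defn}
Let $k=k_n\ge1$. A procedure is \emph{$k$-local} if each $W_{ij}$ depends on the graph only through the subgraph induced by the vertices within distance $k$ of $i$ or $j$. It may use the names of the vertices, the model parameters, shared randomness and unlimited computation.
\end{defn}

\subsection{AWCD revisited}

AWCD was introduced by Adamyan, Efimov and Spokoiny \cite{AES}. It attaches a local community $\cC_i$ to each vertex and computes
\[
S_{ij}=\sum_{u\in\cC_i,\,v\in\cC_j}\Y_{uv},\qquad N_{ij}=|\cC_i|\big(|\cC_j|-\one(i=j)\big),\qquad \tht_{ij}=S_{ij}/N_{ij}.
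\]
Let $\tht_{i\vee j}=(S_{ii}+2S_{ij}+S_{jj})/(N_{ii}+2N_{ij}+N_{jj})$ and let $\mathcal K$ be the Bernoulli Kullback--Leibler divergence. The weights are $W_{ij}=\one(T_{ij}\le\lambda)$, where
\begin{equation}\label{T}
T_{ij}=N_{ii}\mathcal K(\tht_{ii},\tht_{i\vee j})+N_{jj}\mathcal K(\tht_{jj},\tht_{i\vee j})+N_{ij}\mathcal K(\tht_{ij},\tht_{i\vee j}).
\end{equation}
Besold and Spokoiny \cite{BS} take for $\cC_i$ the sphere of radius $k$ around $i$ and study three $k$-local versions. Their Theorem 2 treats fixed $k\ge2$ and a suitably tuned $\lambda$. It shows that the best version, AWCD$_k^+$, is strongly consistent if $\theta-\rho$ exceeds a large multiple of both
\begin{equation}\label{BS}
C_1=\theta^{\frac{3k+1}{2k+1}}n^{\frac{k-1}{2k+1}}+\theta^{\frac{4k+1}{4k+2}}\Big(\frac{\log n}{n}\Big)^{\frac1{4k+2}}
\quad\text{and}\quad
C_2^+=\theta^{\frac12}n^{-\frac{k}{2k+1}}(\log n)^{\frac1{4k+2}}.
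\end{equation}
These conditions force the degree to grow polynomially, and no converse is given. The present paper adds the following.
\begin{itemize}
\item For a modified AWCD, the term $C_1$ is replaced by the requirement that $d^k/N$ is small, and $C_2^+$ by a threshold with an explicit constant. The radius may grow with $n$.
\item For $s^2\ge d\log^4N$, no $k$-local procedure can improve this constant.
\item For $s^2\le d$ and fixed $k$, the best $k$-local rate is different, and we find it up to a constant factor.
\item A second local step reaches the threshold $nI=\log N$ in sparse graphs.
\end{itemize}
Section \ref{results} states the results, and Section \ref{proofs} proves them. Appendix \ref{app} compares the regimes of consistency on the $\log_n$-$\log_n$ scale of \cite{BS}.

\begin{algorithm}
\caption{AWCD$_k^\star$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input}: adjacency matrix $\Y$, radius $k$, threshold $\lambda$
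\FOR{each pair $i\ne j$}
\STATE $\cC_i=\{v:\dist(i,v)=k\le\dist(j,v)\}$ and $\cC_j=\{v:\dist(j,v)=k\le\dist(i,v)\}$
\STATE compute $\tht_{ij}$ from these two sets and put $W_{ij}=\one(\tht_{ij}\ge\lambda)$
\ENDFOR
\STATE \textbf{output}: $W$, with $W_{ii}=1$
\end{algorithmic}
\end{algorithm}

\section{Results}\label{results}

\subsection{Improvement of rates via joint exploration}

Algorithm \ref{alg} explores the graph from $i$ and $j$ simultaneously, so each weight costs one breadth-first search. It differs from AWCD$_k^+$ in two ways. It removes from $\cC_i$ the whole ball of radius $k-1$ around $j$, and not only its boundary. It also uses a one-sided test. Define
\[
p_1=p\big(1+(K-1)\beta^{2k+1}\big),\qquad p_0=p\big(1-\beta^{2k+1}\big),\qquad p_*=\frac{p_1-p_0}{\log(p_1/p_0)}.
\]
We will see that $\tht_{ij}$ is close to $p_a$ when $W^*_{ij}=a$. The relevant measure of information is
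\begin{equation}\label{J}
J_k=d^{2k}\Big(p_*\log\frac{p_*}{p_a}-p_*+p_a\Big)\asymp d^{2k}p\,\beta^{4k+2}=\frac{s^{2k+1}}{N}.
\end{equation}
It has the same value for $a=0$ and $a=1$. It is the Chernoff information between the Poisson laws with means $d^{2k}p_0$ and $d^{2k}p_1$, that is, the divergence $D_+$ of \cite{AS} applied to these two numbers. The order in \eqref{J} follows from $\rho\le p_0<p_1\le\theta$ and $\sqrt{p_0p_1}\le p_*\le(p_0+p_1)/2$.

\begin{thm}\label{upper}
For every $\varepsilon>0$ there is $c>0$ with the following property. If
\[
d^k\le cN,\qquad \log N\le cs,\qquad J_k\ge(2+\varepsilon)\log N,
\]
then AWCD$_k^\star$ with $\lambda=p_*$ is strongly consistent. If also $\log N\le cJ_k$, the same holds when its test is replaced by \eqref{T} with a suitable threshold.
\end{thm}

\begin{rmk}
The hypotheses of \cite[Theorem 2]{BS}, for each of the three versions, imply those of Theorem \ref{upper}. Indeed, $\theta-\rho\gg C_2^+$ says that $s^{2k+1}\gg N\log N$, and $\theta\gg C_1$ implies $d^k\ll N$. For example, take $k=2$ and $\theta=n^{-3/5}$. Up to logarithms, the required relative gap $(\theta-\rho)/\theta$ falls from $n^{-1/25}$ to $n^{-1/10}$.
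\end{rmk}

The gain comes from an identity. The conditional mean of $\tht_{ij}-p$ is bilinear in the centered label profiles of $\cC_i$ and $\cC_j$, up to a diagonal term. Errors in a profile therefore need only be small compared to that profile. They need not be small compared to the product of the two.

\subsection{Lower bound for all local procedures}

Put
\[
D=\max\{s,\sqrt d\},\qquad \Lambda_k=\frac{sD^{2k}}N=\frac{\max\{s^{2k+1},\,sd^k\}}N.
\]

\begin{thm}\label{lower}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $s^2\ge d\log^4N$ and $J_k\le(2-\varepsilon)\log N$ for a fixed $\varepsilon>0$;
\item[(b)] $k^2\Lambda_k\to0$.
\end{itemize}
Then every $k$-local procedure satisfies $\Pp(W=W^*)\to0$.
\end{thm}

A lower bound on the error for one pair would not suffice, since a procedure might make all of its errors on one rare event. Instead we choose a few pairs at random and change the density between their spheres to $p_*$. This change cannot be detected even from the whole labeled graph. After it, the neighborhoods of the chosen pairs carry almost no information about their labels.

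\subsection{Large neighborhoods and the resulting threshold}

The term $sd^k$ in $\Lambda_k$ cannot be dropped. When $sd^k/N$ is large, the subgraph induced by the spheres has a detectable community structure of its own.

\begin{prop}\label{dense}
There is a constant $C$ such that a strongly consistent $k$-local procedure with polynomial running time exists whenever $s\ge C\log N$, $sd^k\ge CN$ and $d^{k+1}\ge N\log N$.
\end{prop}

Together, these statements give the main result.

\begin{thm}\label{main}
Fix $\varepsilon>0$ and a large enough constant $C$, and let $s\ge C\log N$. Strong consistency of a $k$-local procedure is possible or impossible as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
regime & possible in polynomial time & impossible\\ \hline
$s^2\ge d\log^4N$, any $k$ & $J_k\ge(2+\varepsilon)\log N$ & $J_k\le(2-\varepsilon)\log N$\\
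$s^2\le d$, fixed $k$ & $sd^k\ge CN$ & $sd^k=o(N)$\\
any $s$ and $d$, any $k$ & $\Lambda_k\ge C\log N$ & $k^2\Lambda_k\to0$\\ \hline
\end{tabular}
\end{center}
In the first row, the threshold is attained by one step of AWCD$_k^\star$.
\end{thm}

\begin{rmk}
If $\theta/\rho$ and $k$ are fixed, then $J_k=\psi d^{2k+1}/N$, where $\psi$ is given by \eqref{J} and depends only on $\theta/\rho$, $K$ and $k$. The sharp threshold is then $d=(2N\log N/\psi)^{1/(2k+1)}$. If $\beta^{2k+1}\to0$, then $J_k\sim K^2s^{2k+1}/(8N)$, and the threshold of the first row is $s^{2k+1}=16\,n\log n/K$.
\end{rmk}

\begin{rmk}
We do not determine the constant in the second row. In the strip $d<s^2<d\log^4N$, and for growing $k$ with $s^2\le d$, a polylogarithmic gap in $\Lambda_k$ remains. As in \cite{BS}, all test thresholds are tuned using the model parameters.
\end{rmk}

\subsection{Growing radius for sparse graphs}

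Near $nI=\log N$, some vertices have only a slight plurality of neighbors in their own community. We handle them by a local version of the two-stage strategy of \cite{ABH,MNS16,AS}.

Fix $i<j$, and let $L_1$ be the set of vertices at distance one from $\{i,j\}$. For $u\in L_1$, let $\mathcal D_u$ be the set of vertices at distance $k$ from $\{i,j\}$ and at distance $k-1$ from $u$. Write
\[
\tht(A,A')=\frac1{|A||A'|}\sum_{u\in A,\,v\in A'}\Y_{uv},\qquad g_i(u)=\tht(\cC_i,\mathcal D_u),
\]
with $0/0=0$. If $i$ has $m_i$ neighbors in $L_1$, let $\mathcal T_i$ consist of the $\lceil m_i/(2K)\rceil$ of them with the largest $g_i(u)$. Define $\mathcal T_j$ in the same way from $g_j$. The second step compares these purified local communities:
\begin{equation}\label{second}
W_{ij}=W_{ji}=\one\Big(\med_{u\in\mathcal T_i}g_i(u)-\med_{u\in\mathcal T_j}g_i(u)\le\lambda\Big).
\end{equation}

\begin{thm}\label{IT}
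Suppose $nI\ge(1+\varepsilon)\log N$ for a fixed $\varepsilon>0$. Let $k\ge2$ satisfy $d^k=o(N)$ and $s^{2k}/(N\log N)\to\infty$. Then the $k$-local procedure \eqref{second} is strongly consistent for $\lambda=cp\beta^{2k}$, where $c>0$ is a small constant.
\end{thm}

Let $\theta=a\log n/n$ and $\rho=b\log n/n$ with $b>0$. Then Theorem \ref{IT} applies with $k=\lceil\log N/(2\log s)\rceil+1$ whenever $\sqrt a-\sqrt b>1$. This is the threshold for unrestricted algorithms \cite{ABH,AS}.

\begin{cor}\label{radius}
Suppose $nI\ge(1+\varepsilon)\log N$ and put
\[
k_0=\min\Big\{\frac{\log N}{2\log s},\frac{\log N}{\log d}\Big\}.
\]
A strongly consistent $k$-local procedure exists if $k\ge k_0+6$. None exists if $k\le k_0-2$.
\end{cor}

\section{Proofs}\label{proofs}

Implicit constants depend only on $K$, $c_0$, $C_0$ and the bound $b$ on the number of roots below. Unless stated otherwise, we work under the law $\Pp_\sigma$ given the labels. We use Bernstein's inequality, sub-Gaussian and sub-exponential norms and the Davis--Kahan theorem as in \cite{Ver}. Note that $s=\beta\mu\le\mu=\beta d\le d$ and $\mu^2=sd$. Set
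\[
\ell=2k+1,\qquad \delta=\frac{d^k}N+\sqrt{\frac{\log N}s}.
\]
Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto the vectors with coordinate sum zero. Put $\xi_v=\sqrt K\,\Pi e_{\sigma_v}$ and $\xi(A)=\sum_{v\in A}\xi_v$. Then $\ip{\xi_u}{\xi_v}=KW^*_{uv}-1$. With $p_{uv}$ the edge probability and $p_{uu}=\theta$, we have
\begin{equation}\label{xi}
p_{uv}=p\big(1+\beta\ip{\xi_u}{\xi_v}\big),\qquad \xi(V)=0,\qquad \sum_{v\in V}\xi_v\xi_v^\top=N\Pi.
\end{equation}

For a set $R$ of \emph{roots}, let $L_r$ and $B_r=B_r(R)$ be the sets of vertices at distance exactly $r$ and at most $r$ from $R$. Let $\F_r$ be generated by the entries $\Y_{uv}$ with $u\in B_{r-1}$, with $\F_0$ trivial. It determines $B_r$. Given $\F_r$, all other entries are independent and have their original laws.

For a subset $A$ of a layer, put $A^{(0)}=A$, and let $A^{(m+1)}$ be the set of neighbors of $A^{(m)}$ in the next layer. For $R=\{i,j\}$ we have $\cC_i=\{i\}^{(k)}$ and $\mathcal D_u=\{u\}^{(k-1)}$. Define
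\[
\Phi_m(A)=\big(d^{-m}|A^{(m)}|,\ \mu^{-m}\xi(A^{(m)})\big).
\]

\begin{lem}\label{growth}
For every $b$ there is $c>0$ such that the following holds with probability at least $1-N^{-b}$ if $|R|\le b$ and $d^k\le cN$. Let $A$ be any subset of $R$ or any singleton in $L_1$. Then, for all steps up to layer $k$,
\begin{equation}\label{step}
\|\Phi_{m+1}(A)-\Phi_m(A)\|\lesssim\frac{d^{m+1}}N+\sqrt{\frac{\log N}{s^{m+1}}}.
\end{equation}
In particular, for all $A\subseteq R$ and $r\le k$,
\begin{equation}\label{good}
|A^{(r)}|=d^r\big(|A|+O(\delta)\big),\qquad \xi(A^{(r)})=\mu^r\big(\xi(A)+O(\delta)\big).
\end{equation}
\end{lem}

\begin{proof}
We use induction over the layers. Let $M$ be a large constant, and suppose that $\|\Phi_m(A)\|\le M$ for all the sets in layers $0,\dots,r$. Since $L_q=R^{(q)}$, this gives $|B_r|\le2Md^r$ and $\|\xi(B_r)\|\le2M\mu^r$. Take a nonempty set $S=A^{(m)}\subseteq L_r$, so that $r\le m+1$.

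Write $-\log(1-p_{uv})=h_0+h_1\ip{\xi_u}{\xi_v}$, where $h_0=p(1+O(p))$ and $h_1=p\beta(1+O(p))$. Given $\F_r$, the vertices $v\notin B_r$ join $A^{(m+1)}$ independently, with probabilities
\[
\pi_v=1-e^{-h_0|S|-h_1\ip{\xi(S)}{\xi_v}}=\pi+p\beta\ip{\xi(S)}{\xi_v}\big(1+O(p|S|)\big).
\]
Here $\pi=1-e^{-h_0|S|}=p|S|(1+O(p|S|))$ does not depend on $v$. By \eqref{xi},
\begin{align*}
\sum_{v\notin B_r}\pi_v&=d|S|\big(1+O(p|S|+|B_r|/N)\big),\\
\sum_{v\notin B_r}\pi_v\xi_v&=\mu\xi(S)-\pi\xi(B_r)+O\big(\mu\|\xi(S)\|(p|S|+|B_r|/N)\big).
\end{align*}
Hence
\begin{equation}\label{drift}
\E[\Phi_{m+1}(A)\mid\F_r]=\Phi_m(A)+O(M^2d^{m+1}/N).
\end{equation}
Since $d\gtrsim\log N$, Bernstein's inequality bounds the deviations of $|A^{(m+1)}|$ and $\xi(A^{(m+1)})$ from their means by $O(\sqrt{Md^{m+1}\log N})$, except with probability $N^{-b-3}$. For $\Phi_{m+1}(A)$ this is a deviation of $O(\sqrt{M\log N/s^{m+1}})$.

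The increments sum to $O(M^2c+\sqrt M)$. This is at most $M/2$ if we first take $M$ large and then $c$ small, which closes the induction. A union bound over at most $k(N+2^b)$ sets completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $R=\{i,j\}$, $b=3$ and $a=W^*_{ij}$. Condition on $\F_k$ and assume \eqref{good}. For $\F_k$-measurable sets $A,A'\subseteq L_k$, \eqref{xi} gives the identity
\begin{equation}\label{bilinear}
\E[\tht(A,A')\mid\F_k]=p+p\beta\,\frac{\ip{\xi(A)}{\xi(A')}}{|A||A'|}-\theta\,\frac{|A\cap A'|}{|A||A'|}.
\end{equation}
For $\cC_i$ and $\cC_j$ the last term is $O(p/d^k)$. This is $o(p\beta^\ell)$, because $(\beta^\ell d^k)^2=s^\ell/d\gtrsim J_k\to\infty$. Therefore, with $\delta'=\delta+o(1)$,
\begin{equation}\label{mean}
\E[\tht_{ij}\mid\F_k]=p_a+O(\delta'p\beta^\ell),\qquad N_{ij}=d^{2k}(1+O(\delta)).
\end{equation}
The sum $S_{ij}$ consists of independent Bernoulli variables. Those inside $\cC_i\cap\cC_j$ have coefficient two, and all others have coefficient one. Applying \eqref{good} to $\{i\}$, $\{j\}$ and $\{i,j\}$ shows that $|\cC_i\cap\cC_j|\lesssim\delta d^k$.

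Let $t=\log(p_*/p_a)=O(\beta^\ell)$. An error implies $tS_{ij}\ge tp_*N_{ij}$. Since $e^{2t}-1=2(e^t-1)+(e^t-1)^2$, Markov's inequality yields
\begin{align*}
\log\Pp_\sigma(W_{ij}\ne a\mid\F_k)&\le-tp_*N_{ij}+(e^t-1)\E[S_{ij}\mid\F_k]+\theta|\cC_i\cap\cC_j|^2(e^t-1)^2\\
&=-(1+O(\delta'))J_k.
\end{align*}
For small $c$, the error probability of a pair is thus at most $N^{-2-\varepsilon/2}+N^{-3}$. A union bound proves the first claim.

For the second claim, \eqref{bilinear} also gives \eqref{mean} for $\tht_{ii}$ and $\tht_{jj}$, with $a=1$. Fix a small $\eta>0$. If $c$ is small enough, Bernstein's inequality puts all three estimates within $\eta p\beta^\ell$ of their targets, except with probability $O(N^{-3})$. They then lie in $[\rho/2,2\theta]$, where $\mathcal K(x,y)\asymp(x-y)^2/p$, and $\tht_{i\vee j}$ is a weighted mean of them. So $T_{ij}\lesssim\eta^2J_k$ if $a=1$. If $a=0$, then $|\tht_{ii}-\tht_{ij}|\gtrsim p\beta^\ell$, and so $T_{ij}\gtrsim J_k$. For small $\eta$, a threshold separates the two cases.
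\end{proof}

We now prepare the proof of Theorem \ref{lower}. Assume (a) or (b), with $\varepsilon=1$ in case (b). Put $\gamma=\delta+k\sqrt d/D$. In both cases,
\begin{equation}\label{small}
J_k\le(2-\varepsilon)\log N,\qquad \eta:=k\sqrt{\Lambda_k/s}+\Lambda_k(\gamma+\gamma^2)\to0.
\end{equation}
In case (b) this follows from $\gamma=O(k)$. In case (a) we have $D=s\ge\log^4N$, $\Lambda_k\lesssim\log N$, $k=o(\log N)$ and $d^k/N\le\Lambda_k/s$, so that $\gamma=o(1/\log N)$. Since $d\le D^2$, \eqref{small} implies
\begin{equation}\label{small2}
k^2d^k=o(N),\qquad sd^k/N\le\Lambda_k\gamma^2\to0,\qquad \delta J_k\to0.
\end{equation}
Moreover $p\to0$, $p\le\delta=O(1)$ and $\gamma=O(k)$.

Fix an integer $t$ and a tuple $R=(i_1,j_1,\dots,i_t,j_t)$ of distinct roots. We apply Lemma \ref{growth} with $b=4t+1$, and write $G_\sigma$ for the event \eqref{good}. For nonempty $A\subseteq R$, let $U_A$ be the set of $v\in L_k$ that belong to $\{x\}^{(k)}$ exactly for the roots $x\in A$. Put $y_A=\xi_x$ if $A=\{x\}$, and $y_A=0$ if $|A|>1$. We have $A^{(k)}=\bigcup_{x\in A}\{x\}^{(k)}$. So inclusion--exclusion and \eqref{good} give, on $G_\sigma$,
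\begin{equation}\label{cells}
|U_A|=d^k\big(\one(|A|=1)+O(\delta)\big),\qquad \xi(U_A)=\mu^k\big(y_A+O(\delta)\big).
\end{equation}

Let $\X_l$ be the set of pairs between $U_{\{i_l\}}$ and $U_{\{j_l\}}$, and let $a_l=W^*_{i_lj_l}$. Put $\kappa_e=p_*/p_{a_l}$ for $e\in\X_l$, and $\kappa_e=1$ for all other pairs. The \emph{tilted law} $\Pt_{\sigma,R}$ generates $\F_k$ as under $\Pp_\sigma$. It then makes each remaining pair $e$ an edge independently with probability $\kappa_ep_e$.

Let $H$ record the entries of $\Y$ that touch $B_{k-1}$, together with the entries inside each of the sets $\{i_l,j_l\}^{(k)}$. A vertex within distance $k$ of $\{i_l,j_l\}$ lies in $B_{k-1}$ or in $\{i_l,j_l\}^{(k)}$. Hence, for a deterministic $k$-local procedure, every $W_{i_lj_l}$ is a function of $H$.

\begin{lem}\label{blind}
Fix the labels of the roots, and let $\sigma$ be uniform given these labels. Under $\E_\sigma\Pt_{\sigma,R}$, the law of $H$ is within $o(1)$ in total variation of a law $\Q$ that does not depend on the labels of the roots.
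\end{lem}

\begin{proof}
We use a truncated second moment over two labelings, in the spirit of \cite{MNS15,BMNN}. The added difficulty is that the set of observed pairs depends on the graph.

\emph{Step 1: change of measure.} Under $\Q$, the exploration up to $\F_k$ uses the edge probability $\nu_e=p$. Afterwards, an observed pair $e$ between $U_A$ and $U_{A'}$ is an edge with probability
\[
\nu_e=\kappa_ep\big(1+\beta^\ell\ip{y_A}{y_{A'}}\big).
\]
This equals $p_*$ on each $\X_l$, equals $p_1$ inside each $U_{\{x\}}$, and equals $p$ on all other observed pairs. So $\Q$ does not depend on the labels.

Define $\mathcal L(H)=\E_\sigma[\one_{G_\sigma}\Pt_{\sigma,R}(H)]/\Q(H)$. Since $G_\sigma\in\F_k$, Lemma \ref{growth} gives $\E_\Q\mathcal L\to1$. It suffices to show that $\E_\Q\mathcal L^2\le1+o(1)$.

Let $\sigma'$ be an independent copy of $\sigma$ with the same root labels. Primes refer to this copy. The probability of a value of $H$ is a product of Bernoulli weights over its observed pairs. Multiplying these weights pair by pair gives
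\[
\frac{\Pt_{\sigma,R}(H)\,\Pt_{\sigma',R}(H)}{\Q(H)}=\Pp_{\sigma\sigma'}(H)\prod_{e\text{ observed}}(1+c_e),\qquad
c_e=\frac{(\kappa_ep_e-\nu_e)(\kappa_ep'_e-\nu_e)}{\nu_e(1-\nu_e)}.
\]
Here $\Pp_{\sigma\sigma'}$ is the law of the same exploration with edge probabilities $q_e=\kappa_e^2p_ep'_e/(\nu_e(1+c_e))$. Put $G=G_\sigma\cap G_{\sigma'}$ and $\Sigma=\sum_{e\text{ observed}}c_e$. Then
\begin{equation}\label{chi}
\E_\Q\mathcal L^2\le\E_{\sigma,\sigma'}\E_{\Pp_{\sigma\sigma'}}\big[\one_Ge^\Sigma\big].
\end{equation}

\emph{Step 2: the overlap of the labelings.} Put $\zeta_v=\xi_v\otimes\xi'_v$, $\omega=\|\zeta(V)\|/N$ and $X_0=\sqrt N\omega$. Let $n_{\alpha\alpha'}$ be the number of vertices with labels $(\alpha,\alpha')$. The entries of $\zeta(V)$ are $K(n_{\alpha\alpha'}-N/K^2)$. It follows that
\begin{equation}\label{iso}
\sum_{v\in V}\zeta_v\zeta_v^\top=N\,\Pi\otimes\Pi+O(N\omega).
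\end{equation}
Up to a bounded shift, each $n_{\alpha\alpha'}$ is hypergeometric with mean $N/K^2+O(1)$. Hoeffding's inequality for sampling without replacement \cite{Hoe} shows that $X_0$ has sub-Gaussian norm $O(1)$.

On $G$ there are $O(Nd^{k-1}+d^{2k})$ observed pairs, each with $c_e=O(s/N)$. By \eqref{small2}, $\Sigma\lesssim d^k=o(N/k^2)$. The event $\omega>1/k$ has probability $O(e^{-cN/k^2})$, so it contributes $o(1)$ to \eqref{chi}. From now on assume $\omega\le1/k$.

\emph{Step 3: the overlap along the exploration.} Consider a pair $uv$ exposed before the spheres are complete. Write $x=\ip{\xi_u}{\xi_v}$ and $x'=\ip{\xi'_u}{\xi'_v}$, so that $xx'=\ip{\zeta_u}{\zeta_v}$. Then
\[
c_{uv}=\frac{s\,xx'}{N(1-p)},\qquad 1-q_{uv}=\frac{(1-p_{uv})(1-p'_{uv})}{(1-p)(1+c_{uv})}.
\]
Since $x$ and $x'$ take only two values, we can write
\[
-\log(1-q_{uv})=h_0+h_1(x+x')+h_2xx',
\]
with $h_0=O(p)$, $h_1=O(p\beta)$ and $h_2=(s/N)(1+O(p))$.

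Let $A\subseteq R$ and $r<k$. Put $S=A^{(r)}$ and $\epsilon_r=d^{r+1}/N$. Suppose that \eqref{good} holds for both labelings up to layer $r$. Given $\F_r$, the vertices $v\notin B_r$ join $A^{(r+1)}$ independently with probabilities $\pi_v=1-e^{-h-f_v-f'_v-g_v}$, where
\[
h=h_0|S|,\quad f_v=h_1\ip{\xi(S)}{\xi_v},\quad f'_v=h_1\ip{\xi'(S)}{\xi'_v},\quad g_v=h_2\ip{\zeta(S)}{\zeta_v}.
\]
All four terms are $O(\epsilon_r)$. Moreover $f_v,f'_v=O(\mu^{r+1}/N)$, so $N|f_vf'_v|\lesssim s^{r+1}\epsilon_r$. Thus
\begin{equation}\label{pi}
\pi_v=F(\sigma_v)+F'(\sigma'_v)+g_v\big(1+O(\epsilon_r)\big)+O(s^{r+1}\epsilon_r/N),
\end{equation}
with $F(\sigma_v)=1-e^{-h-f_v}$ and $F'(\sigma'_v)=e^{-h}(1-e^{-f'_v})$. Both functions have size $O(\epsilon_r)$ and oscillation $O(\mu^{r+1}/N)$.

The $K$ possible values of $\xi_v$ are affinely independent. So $(F(\sigma_v)-F(1))\xi_v$ is an affine function of $\xi_v$ with coefficients $O(\mu^{r+1}/N)$. Tensor with $\xi'_v$, sum over $v\notin B_r$ and use $\xi'(V)=0$. This gives
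\[
\Big\|\sum_{v\notin B_r}F(\sigma_v)\zeta_v\Big\|\lesssim\epsilon_r\|\zeta(V\setminus B_r)\|+\frac{\mu^{r+1}}N\|\xi'(B_r)\|
\lesssim\epsilon_r\big(N\omega+\|\zeta(B_r)\|+s^{r+1}\big).
\]
The same bound holds for $F'$. Combining this with \eqref{iso} and \eqref{pi}, we obtain
\begin{equation}\label{rec}
\E[\zeta(A^{(r+1)})\mid\F_r]=s\zeta(S)+O\Big(s(\omega+\epsilon_r)\|\zeta(S)\|+\epsilon_r\big(N\omega+\|\zeta(B_r)\|+s^{r+1}\big)\Big).
\end{equation}

Define
\[
X_{r+1}=\one_G\,d^{-(r+1)/2}\max_{A\subseteq R}\big\|\zeta(A^{(r+1)})-\E[\zeta(A^{(r+1)})\mid\F_r]\big\|.
\]
When $|L_r|\lesssim d^r$, the conditional variances are $O(d^{r+1})$. On $G$, the deviations themselves are $O(d^{r+1})$. In this range Bernstein's inequality gives Gaussian tails, so each $X_{r+1}$ has sub-Gaussian norm $O(1)$. By the triangle inequality, so does
\[
X=1+X_0+k^{-1}(X_1+\dots+X_k).
\]

Let $\Delta_r=\max_{q\le r}\max_{A\subseteq R}\|s^{-q}\zeta(A^{(q)})-\zeta(A)\|$. Then $\Delta_0=0$, and $\|\zeta(S)\|+\|\zeta(B_r)\|\lesssim s^r(1+\Delta_r)$. Also $\epsilon_rN\omega\le d^{(r+1)/2}X_0$, since $d^{r+1}\le N$. On $G$, \eqref{rec} therefore gives
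\[
\Delta_{r+1}-\Delta_r\lesssim(\omega+\epsilon_r)(1+\Delta_r)+(X_0+X_{r+1})(\sqrt d/s)^{r+1}.
\]
As $\sum_{r<k}(\omega+\epsilon_r)=O(1)$, iteration yields
\[
\Delta_r\lesssim k\omega+\frac{d^k}N+\sum_{q=1}^r(X_0+X_q)(\sqrt d/s)^q.
\]
We have $\omega\le X_0\sqrt d/s$, and $s^r(\sqrt d/s)^q\le D^{r-1}\sqrt d$ for $1\le q\le r$. Hence
\begin{equation}\label{Delta}
s^r\Delta_r\lesssim\gamma D^rX\quad(r\le k),\qquad \|\zeta(B_{k-1})\|\lesssim kD^{k-1}X.
\end{equation}

\emph{Step 4: the exponent.} The pairs touching $B=B_{k-1}$ contribute to $\Sigma$ exactly
\[
\frac s{N(1-p)}\Big(\ip{\zeta(B)}{\zeta(V)}-\tfrac12\|\zeta(B)\|^2-\tfrac12\sum_{v\in B}\|\zeta_v\|^2\Big).
\]
By \eqref{Delta}, this is at most a constant times $ksD^{k-1}N^{-1/2}X^2\le k\sqrt{\Lambda_k/s}\,X^2$.

The other observed pairs form a bounded number of complete blocks $U_A\times U_{A'}$. Put $\chi=\ip{y_A}{y_{A'}}$. On such a block, $c_{uv}$ is a constant of order $s/N$ times
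\[
\big(\ip{\xi_u}{\xi_v}-\beta^{2k}\chi\big)\big(\ip{\xi'_u}{\xi'_v}-\beta^{2k}\chi\big).
\]
The sum of this product over $U_A\times U_{A'}$ equals
\[
\ip{\zeta(U_A)}{\zeta(U_{A'})}-\beta^{2k}\chi\Big(\ip{\xi(U_A)}{\xi(U_{A'})}+\ip{\xi'(U_A)}{\xi'(U_{A'})}\Big)+\beta^{4k}\chi^2|U_A||U_{A'}|.
\]
The two labelings agree on $R$, so inclusion--exclusion gives $\zeta(U_A)=s^k(y_A\otimes y_A+O(\Delta_k))$. Insert this and \eqref{cells}. The leading terms are $s^{2k}\chi^2(1-2+1)$ and cancel. If $A=A'$, removing the diagonal costs $O(d^k)$. By \eqref{Delta} and \eqref{small2}, the blocks contribute at most a constant times
\[
\frac sN\Big(s^{2k}(\delta+\Delta_k+\Delta_k^2)+d^k\Big)\lesssim\Lambda_k(\gamma+\gamma^2)X^2.
\]
Altogether, $\Sigma\le C\eta X^2$ on $G\cap\{\omega\le1/k\}$. Since $X$ is sub-Gaussian and $\eta\to0$, we have $\E e^{C\eta X^2}\to1$. So \eqref{chi} is at most $1+o(1)$.
\end{proof}

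The next lemma shows that the tilt is invisible when its location is random. This is where the constant $2$ enters. We write $\avg_R$ for the average over all tuples of $2t$ distinct vertices.

\begin{lem}\label{invisible}
Uniformly over labelings $\sigma$ and events $E$,
\[
\Pp_\sigma(E)\le\avg_R\Pt_{\sigma,R}(E)+o(1).
\]
\end{lem}

\begin{proof}
The density of $\Pt_{\sigma,R}$ with respect to $\Pp_\sigma$ is $w_R=\prod_{l\le t}w_{R,l}$, where
\[
w_{R,l}=\prod_{e\in\X_l}\phi_e,\qquad \phi_e=\kappa_e^{\Y_e}\Big(\frac{1-\kappa_ep_e}{1-p_e}\Big)^{1-\Y_e}.
\]
Here $\kappa_e=1+O(\beta^\ell)$. Given $\F_k$, we have $\E\phi_e=1$ and $\E\phi_e^{2t}\le1+O(p\beta^{2\ell})$.

Work for a moment under the tilted law, given $\F_k$ and on $G_\sigma$. Then $\log w_{R,l}$ has variance $O(J_k)$. By \eqref{cells}, \eqref{J} and \eqref{small2}, its mean is
\[
\sum_{e\in\X_l}\mathcal K(\kappa_ep_e,p_e)=(1+O(p))\sum_{e\in\X_l}p_e(\kappa_e\log\kappa_e-\kappa_e+1)=(1+O(\delta))J_k=J_k+o(1).
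\]
Let $\widehat w_R=w_R\one(\max_lw_{R,l}\le N^{2-\varepsilon/2})$. Chebyshev's inequality and \eqref{small} give $\E\widehat w_R\to1$ under $\Pp_\sigma$.

Suppose that the tuples $R$ and $R'$ have exactly $q$ root pairs $\{i_l,j_l\}$ in common. We claim that
\begin{equation}\label{two}
\E[\widehat w_R\widehat w_{R'}]\le(1+o(1))N^{q(2-\varepsilon/2)}.
\end{equation}
Let $G'$ be the event that \eqref{good} holds for every subset of $R\cup R'$ taken as the root set. Its complement has probability $O(N^{-4t-1})$, and $\widehat w_R\widehat w_{R'}\le N^{4t}$. So we may restrict to $G'$. Bound the $q$ factors of $\widehat w_{R'}$ that belong to the common root pairs by $N^{2-\varepsilon/2}$, and drop the truncation. The remaining $2t-q$ factors belong to distinct root pairs.

Take a remaining factor, with pair set $\X$. Let $\X^\circ$ consist of the pairs in $\X$ that touch $B_{k-1}(R\cup R')$ or belong to the pair set of another remaining factor. On $G'$, there are $O(d^{2k-1})$ pairs of the first kind. For the second kind, let $\{i,j\}$ be the roots of $\X$, and choose a root $x\notin\{i,j\}$ of the other factor. A shared pair has an endpoint in $B_k(\{x\})\cap B_k(\{i,j\})$. This set has size
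\[
|B_k(\{x\})|+|B_k(\{i,j\})|-|B_k(\{i,j,x\})|=O(\delta d^k),
\]
where we used $1/d\le\delta$. So $|\X^\circ|\lesssim\delta d^{2k}$ on $G'$.

Condition on the entries touching $B_{k-1}(R\cup R')$. They determine $G'$ and all the pair sets. A pair in $\X\setminus\X^\circ$ is unexposed and occurs in only one remaining factor, so its $\phi_e$ integrates to one. By H\"older's inequality, \eqref{two} follows once we show, for each remaining factor, that
\[
\E\Big[\one_{G'}\prod_{e\in\X^\circ}\phi_e^{2t}\Big]\le1+o(1).
\]
To see this, first expose $\F_k$ for the tuple to which the factor belongs. This determines $\X$ and exposes none of its pairs. Next expose, one at a time, the other entries touching $B_{k-1}(R\cup R')$, and then the rest of $\X^\circ$. The pairs of $\X$ exposed in this process are exactly those of $\X^\circ$. Hence $\prod_{e\in\X^\circ}\phi_e^{2t}/\E[\phi_e^{2t}\mid\F_k]$ is the final value of a martingale with mean one. On $G'$, the product of the denominators is at most
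\[
\exp\big(O(\delta d^{2k}p\beta^{2\ell})\big)=\exp\big(O(\delta J_k)\big)=1+o(1).
\]
This proves \eqref{two}.

Two independent uniform tuples share $q$ root pairs with probability $O(N^{-2q})$. Thus $\avg_R\widehat w_R$ has mean $1-o(1)$ and second moment at most $1+o(1)$. It converges to one in $L^2(\Pp_\sigma)$. Since $\widehat w_R\le w_R$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The bounds above do not depend on the procedure, so we may condition on its random seed. Fix $t$. By Lemma \ref{invisible},
\[
\Pp(W=W^*)\le\avg_R\E_\sigma\Pt_{\sigma,R}\big(W_{i_lj_l}=a_l\text{ for all }l\le t\big)+o(1).
\]
These $t$ weights are functions of $H$. By Lemma \ref{blind}, we may replace $H$ by a variable that is independent of $(a_1,\dots,a_t)$, at a cost of $o(1)$. Each value of $(a_1,\dots,a_t)$ has probability at most $(1-1/K)^t+o(1)$. So $\limsup\Pp(W=W^*)\le(1-1/K)^t$ for every $t$.
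\end{proof}

\begin{proof}[Proof of Proposition \ref{dense}]
Implicit constants here do not depend on $C$. Let $r\in\{1,\dots,k\}$ be the least integer with $sd^r\ge CN$ and $d^{r+1}\ge N\log N$. By minimality, $d^{r-1}\le N/C$ for large $N$. Take $R=\{i,j\}$, $A_x=\{x\}^{(r-1)}$ and $U=L_r$. Define $w\in\mathbb R^U$ by
\[
w_v=\tht(\{v\},A_i)-\tht(\{v\},A_j).
\]
Let $\widehat\Pi$ project onto the $K$ leading eigenvectors of the submatrix $\Y_U$. We use $W_{ij}=\one(\|\widehat\Pi w\|\le\lambda)$. All the estimates below hold with probability $1-O(N^{-3})$.

Lemma \ref{growth}, applied up to layer $r-1$, gives $|B_{r-1}|\le n/2$, $|A_x|\asymp d^{r-1}$ and
\[
y:=\frac{\xi(A_i)}{|A_i|}-\frac{\xi(A_j)}{|A_j|}=\beta^{r-1}\big(\xi_i-\xi_j+O(C^{-1/2})\big).
\]
Put $h=d^r/N$ and $\pi=\min\{1,h\}$, so that $s\pi\ge C$ and $d\pi\ge\log N$. Given $\F_{r-1}$, a vertex outside $B_{r-1}$ with label $\alpha$ joins $U$ with a probability $\pi_\alpha\asymp\pi$. Since $N\pi\ge d\ge C\log N$, each community has $\asymp N\pi$ members in $U$.

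Condition also on $U$. The $w_v$ are independent of each other and of $\Y_U$. The expression defining $w_v$ vanishes for $v\notin B_r$, so its conditional mean is $\bar w_v=p\beta\ip y{\xi_v}/\pi_{\sigma_v}$. With $\Theta=p\beta^r\sqrt{N/\pi}$, it follows that
\begin{equation}\label{signal}
\|\bar w\|\lesssim C^{-1/2}\Theta\quad\text{if }\sigma_i=\sigma_j,\qquad \|\bar w\|\gtrsim\Theta\quad\text{otherwise}.
\end{equation}

The matrix $P=(p_{uv})_{u,v\in U}$ is positive semidefinite of rank $K$. Its range contains $\bar w$, and its least nonzero eigenvalue is $\gtrsim\mu\pi$. We use the following bound \cite[Corollary 3.12 and Remark 3.13]{BvH}. If a symmetric $m\times m$ matrix has independent centered entries bounded by one, and its row sums of variances are at most $v$, then its norm exceeds $C'\sqrt v+x$ with probability at most $me^{-c'x^2}$. Here $C'$ and $c'$ are absolute constants. This gives $\|\Y_U-P\|\lesssim\sqrt{d\pi}$. The ratio of this norm to the eigenvalue gap is $O((s\pi)^{-1/2})=O(C^{-1/2})$. So the Davis--Kahan theorem yields $\|\widehat\Pi\bar w\|\ge\|\bar w\|/2$.

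It remains to bound $\widehat\Pi(w-\bar w)$. Before conditioning on $v\in U$, the number $Z$ of neighbors of $v$ in $A_x$ is a Bernoulli sum with mean $\asymp h$. If $h\ge1$, its centered sub-exponential norm is $O(\sqrt h)$. Conditioning on $v\in U$, an event of probability $\asymp1$, preserves this bound. If $h<1$, then $\E[e^Z-1\mid v\in U]\le(\E e^Z-1)/\pi_{\sigma_v}=O(1)$. In both cases, $w_v-\bar w_v$ has sub-exponential norm
\[
O\big(d^{1-r}\sqrt{h/\pi}\big)=O(\Theta s^{-r/2}).
\]
Condition on $\Y_U$ and consider the inner product with each of the $K$ eigenvectors. For $r\ge2$, Bernstein's inequality gives $\|\widehat\Pi(w-\bar w)\|\lesssim\Theta s^{-1}\log N$. For $r=1$ we have $|w_v|\le1$ and $\Theta=\sqrt s$, and Hoeffding's inequality gives the bound $O(\sqrt{\log N})$. Both bounds are $O(C^{-1/2}\Theta)$.

By \eqref{signal}, a small constant multiple of $\Theta$ separates the two cases when $C$ is large. A union bound over the pairs completes the proof.
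\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The last column is Theorem \ref{lower}. In the first row $s\ge\log^4N$. If $d^k\le cN$, Theorem \ref{upper} applies. This case includes the whole range $J_k=O(\log N)$, because $d^k/N\le\Lambda_k/s$. If $d^k>cN$, Proposition \ref{dense} applies.

In the second row, $d^{k+1}\ge s^2d^k\ge N\log N$, so Proposition \ref{dense} applies.

In the third row, Proposition \ref{dense} applies if $sd^k\ge N\log N$. Otherwise $d^k\le N/C$ and $s^{2k+1}\ge CN\log N$. Then Theorem \ref{upper} applies with $\varepsilon=1$, provided $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{IT}]
Constants may now depend on $\varepsilon$. Since $\theta\to0$, we have $I\sim(\sqrt\theta-\sqrt\rho)^2$. Let $\deg_\alpha(i)$ count the neighbors of $i$ with label $\alpha$. Take $e^t=\sqrt{\theta/\rho}$, so that $t\mu\lesssim nI$. For $\alpha\ne\sigma_i$ and a small constant $c_1>0$, Markov's inequality gives
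\[
\Pp_\sigma\big(\deg_{\sigma_i}(i)-\deg_\alpha(i)\le c_1\mu\big)\le\exp\big(c_1t\mu-n(\sqrt\theta-\sqrt\rho)^2+O(1)\big)=o(1/N).
\]
So with probability tending to one, all $i$ and all $\alpha\ne\sigma_i$ satisfy
\begin{equation}\label{margin}
\deg_{\sigma_i}(i)-\deg_\alpha(i)\ge c_1\mu,\qquad \deg(i)\gtrsim d.
\end{equation}
If $d\ge16\log N$, the second bound follows from Chernoff's inequality. Otherwise $\beta^2=s/d\gtrsim1$, and it follows from the first bound. We show that, for each pair, the probability of \eqref{margin} together with an error is $O(N^{-3})$.

Take $R=\{i,j\}$. Call $u\in L_1$ \emph{typical} if $\|\Phi_1(\{u\})-\Phi_0(\{u\})\|\le s^{-1/4}$. Condition on $\F_1$, with $\|\Phi_1(R)\|=O(1)$. These events are then independent for different $u$. By \eqref{drift}, the bias is $O(d/N)=O(1/s)$, and the variance is $O(1/s)$. Thus $u$ is atypical with probability $O(s^{-1/2})$. With $\eta=(\log s)^{-1/2}$, the probability of more than $\eta d$ atypical vertices is at most
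\[
\big(Cs^{-1/2}/\eta\big)^{\eta d}\le N^{-3}.
\]

The bounds \eqref{step} with $m\ge1$ sum to $o(1)$. Hence $\Phi_{k-1}(\{u\})=(1,\xi_u)+o(1)$ for all typical $u$. Likewise $\Phi_k(\{i\})=(x_i,z_i)+o(1)$, where $(x_i,z_i)=\Phi_1(\{i\})$ is bounded. By \eqref{margin}, $x_i\asymp1$, and
\begin{equation}\label{gap}
\ip{z_i}{\xi_i-\xi_u}\ge Kc_1-o(1)\qquad\text{if }\sigma_u\ne\sigma_i.
\end{equation}

Now apply \eqref{bilinear} to $\cC_i$ and $\mathcal D_u$. The diagonal term is $O(p/d^k)=O(p\beta^{2k}/s^k)$. Since $d^{2k-1}p\beta^{4k}=s^{2k}/N$ is much larger than $\log N$, Bernstein's inequality bounds the fluctuations by $o(p\beta^{2k})$, except with probability $N^{-4}$. Uniformly over typical $u$, we obtain
\[
g_i(u)=p+p\beta^{2k}\big(\ip{z_i}{\xi_u}/x_i+o(1)\big).
\]
By \eqref{gap}, each typical vertex with label $\sigma_i$ has a higher score than each typical vertex with another label. At least $m_i/K-o(d)>|\mathcal T_i|$ neighbors of $i$ are of the first kind. So all but $o(d)$ members of $\mathcal T_i$ are typical and have label $\sigma_i$. The same holds for $j$.

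The difference of the medians in \eqref{second} is therefore
\[
p\beta^{2k}\big(\ip{z_i}{\xi_i-\xi_j}/x_i+o(1)\big).
\]
This is $o(p\beta^{2k})$ if $\sigma_i=\sigma_j$. Otherwise it is $\gtrsim p\beta^{2k}$, by \eqref{gap}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{radius}]
Note that $D^{2k_0}=N$. If $k\le k_0-2$, then $\Lambda_k\le D^{-3}$ and $k\le\log N\lesssim D$. So Theorem \ref{lower}(b) applies.

For the other direction, let $k_1=\lceil\log N/(2\log s)\rceil+1$, so that $s^{2k_1}\ge Ns^2$. If $d^{k_1+1}\le N$, then $k_1\le k_0+2$, and Theorem \ref{IT} applies with radius $k_1$.

Otherwise $\log N/\log d\le k_0+3$. We claim that the diameter is then at most $k_0+6$ with probability tending to one. If $d>N^{1/3}$, the graph contains an Erd\H{o}s--R\'enyi graph with parameter $\rho\gtrsim N^{-2/3}$. With probability tending to one, its diameter is at most $4$ \cite{Bol}.

If $d\le N^{1/3}$, take $r=\lceil\log N/(2\log d)\rceil$, so that $\sqrt N\le d^r\le N^{5/6}$. By \eqref{margin} and \eqref{step}, the sets $\{i\}^{(r)}$ and $\{j\}^{(r)}$ have size $\gtrsim\sqrt N$. They intersect or are joined by an edge, except with probability $e^{-c\rho N}$. In the present case $d/\log N\to\infty$, since $d=O(\log N)$ would imply $s\asymp d$ and $d^{k_1+1}=N^{1/2+o(1)}$. So a union bound shows that the diameter is at most $2r+1\le k_0+6$.

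A $k$-local procedure with $k\ge k_0+6$ thus sees the whole graph. It can run the penalized likelihood estimator of \cite[Theorem 3.2]{ZZ}. For fixed $K$ and $nI\to\infty$, this estimator misclassifies an expected proportion of at most $e^{-(1+o(1))nI}$ of the vertices. Under our assumption this is $o(1/N)$.
\end{proof}

\appendix
\section{Rates of consistency on the $\log_n$-$\log_n$ scale}\label{app}

Fix $k$, and let $\theta\asymp n^x$ and $(\theta-\rho)/\theta\asymp n^y$ with $-1<x\le0$ and $y\le0$. Then $d\asymp n^{1+x}$ and $s\asymp n^{1+x+2y}$. The minimax regime is $1+x+2y>0$. Inside it, Theorem \ref{main} shows that $k$-local exact recovery is possible if
\[
1+x+2y>\min\Big\{\frac1{2k+1},\ 1-k(1+x)\Big\},
\]
and impossible under the reverse strict inequality. The optimal regime for radius $k$ is therefore the polygon with vertices
\[
(0,0),\quad\Big(-\frac{2k}{2k+1},0\Big),\quad\Big(-\frac{2k-1}{2k+1},-\frac1{4k+2}\Big),\quad\Big(-\frac{k-1}k,-\frac1{2k}\Big),\quad\Big(0,-\frac12\Big).
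\]
The edge between the second and third vertices carries the sharp threshold $J_k=2\log N$. One step of AWCD$_k^\star$ covers the triangle with vertices
\[
\Big(-\frac{2k}{2k+1},0\Big),\quad\Big(-\frac{k-1}k,-\frac{k+1}{2k(2k+1)}\Big),\quad\Big(-\frac{k-1}k,0\Big),
\]
and Proposition \ref{dense} covers the rest. The regime proved for AWCD$_k^+$ in \cite{BS} is a quadrilateral inside this triangle, whose lowest point has height $-1/(2k+1)^2$.

\end{document}
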